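# EXACT WORST-CASE ERRORS IN HIGH DIMENSION FOR CONTRACTIVE EQUATIONS WITH A SEPARATELY EVALUATED NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that solve $f(x)+g(x)=0$ from separate values of $f$ and $g$. We assume that, for a given matrix $B_0$, the maps $x-B_0^{-1}f(x)$ and $B_0^{-1}g(x)$ have Euclidean Lipschitz constants $b,e>0$ with $b+e<1$. In sufficiently high dimension, we determine the least worst-case error attainable with $k$ evaluations of $g$, and the least number of evaluations of $f$ that attains it. We also determine the least worst-case error for every prescribed order of evaluations. With equally many evaluations of both terms, the best dimension-free convergence factor is $\max\{b/(1-e),e/(1-b)\}$. Methods that evaluate both terms at the same points, such as Chen's Broyden-like method, cannot have a dimension-free factor below $b+e$.

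*Key words and phrases:* Lower bounds, optimal methods, Broyden-like methods, nonlinear equations, nondifferentiable terms.

## 1. Introduction

Chen (1990) studied the iteration

$$
\begin{aligned}
x_{k+1}&=x_k-B_k^{-1}(f(x_k)+g(x_k)),\qquad s_k=x_{k+1}-x_k,\\
B_{k+1}&=B_k+(f(x_{k+1})-f(x_k)-B_ks_k)s_k^T/s_k^Ts_k
\end{aligned}\tag{1.1}
$$

for the equation

$$f(x)+g(x)=0,\qquad x\in R^n,\tag{1.2}$$

where $g$ need not be differentiable. Put $T_1(x)=x-B_0^{-1}f(x)$ and $T_2(x)=-B_0^{-1}g(x)$. Suppose that, in the Euclidean norm and for all $x,y\in R^n$,

$$
\begin{gathered}
\|T_1(x)-T_1(y)\|\le b\|x-y\|,\qquad \|T_2(x)-T_2(y)\|\le e\|x-y\|,\\
\|B_0^{-1}(f(x_0)+g(x_0))\|=a.
\end{gathered}\tag{1.3}
$$

For linear $f$ and $3b+e<1$, Chen proved global convergence with the factor $(b+e)/(1-2b)$, which does not depend on $n$. A semilocal theorem in the same paper covers nonlinear $f$.

The iteration (1.1) uses the values of $f$ and $g$ separately. This raises the question of how much accuracy any method can obtain from such values.

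For a single operator the question is well understood; see Sikorski and Woźniakowski (1987) and Nemirovsky (1992). Park and Ryu (2022) gave an exactly optimal method for reducing the residual of a contraction, and Jang and Ryu (2026) proved lower bounds for methods that also use derivatives. For sums, the sliding methods of Lan (2016) and Kovalev *et al.* (2022) evaluate the terms with different frequencies. Their optimality concerns the numbers of evaluations up to constant factors, which does not determine the best convergence factor. To our knowledge, no exact result for two terms under (1.3) has been given.

In this paper we assume (1.3) with $a,b,e>0$ and $b+e<1$. Define $\alpha,\beta>0$, $\nu$ and $\rho$ by

$$\cosh\alpha=\frac{1+b^2-e^2}{2b},\quad \cosh\beta=\frac{1+e^2-b^2}{2e},\quad \nu=\left\lceil\frac\beta\alpha\right\rceil,\quad \rho=\frac e{1-b}.\tag{1.4}$$

The values at $x_0$ are not counted as evaluations. We shall prove that, for $n\ge4(k+1)\nu$, the least worst-case error of a deterministic method with $k$ evaluations of $g$ is

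$$E_k=\frac{ae}{(1-b)^2-e^2}\,\rho^k,\tag{1.5}$$

and that exactly $(k+1)\nu$ evaluations of $f$ are needed to attain it. Thus $\nu$ evaluations of $f$ between successive evaluations of $g$ are worth as much, in the worst case, as complete knowledge of $f$.

Our proofs use two known ideas. One is to optimize the weights in a sum of quadratic inequalities and to match the resulting bound by an extremal problem, as in Drori and Teboulle (1914, reprinted here as 2014 in the references)[^1] and Drori and Taylor (2022). The other is the resisting oracle of Nemirovsky and Yudin (1983). The explicit formulas come from a change of variable under which evaluations of $f$ and $g$ become translations of a line in opposite directions.

[^1]: The year of this reference is 2014.

In Section 2, we shall first find the least worst-case error for any prescribed order of evaluations and any number of terms. We shall then prove the result above, with no restriction on the order, and obtain the best factors for prescribed orders with fewer evaluations of $f$. Section 3 contains examples.

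## 2. Convergence analysis and lower bounds

All norms are Euclidean. We consider the more general equation

$$x=T_1(x)+\cdots+T_m(x),\tag{2.1}$$

where $T_i:R^n\to R^n$ is Lipschitz continuous with constant $c_i>0$, and

$$c=\sum_ic_i<1,\qquad \Big\|x_0-\sum_iT_i(x_0)\Big\|=a>0.$$

Its unique solution is denoted by $x^*$. Equation (1.2) is the case $m=2$, $c_1=b$, $c_2=e$. Evaluating $f$ or $g$ is equivalent to evaluating $T_1$ or $T_2$.

A *method* is given the constants $c_i$, the point $x_0$ and all the values $T_i(x_0)$. At step $t=1,2,\dots$ it chooses an index $i_t$ and a point $x_t$, and receives $T_{i_t}(x_t)$. After $N$ evaluations it stops and returns $x_{N+1}$. Its decisions are arbitrary deterministic functions of the information received, and its error is $\|x_{N+1}-x^*\|$.

We call $(i_1,\dots,i_N)$ the *order*, and say that it is *prescribed* if it does not depend on the equation. Worst-case errors are taken over all equations with the given $n$, $c_i$ and $a$.

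For a vector $w\in R^m$ with positive entries, put

$$H(w)=\Big(\sum_i c_i^2/w_i\Big)^{-1},\qquad L(w)=\sum_iw_i,\qquad W(w)=H(w)-L(w).$$

We write $H_t,L_t,W_t$ for their values at $w^t$. Given an order, we call $w^1,\dots,w^{N+1}$ *admissible* if $W_1>0$ and $w^{t+1}$ is obtained by adding $\lambda_t\in[0,W_t]$ to the entry $i_t$ of $w^t$. For example, one may start from $w^1=(c_1,\dots,c_m)$. All $W_t$ are positive, because $H$ is strictly increasing in each entry and

$$W_{t+1}=(W_t-\lambda_t)+(H_{t+1}-H_t).$$

We put

$$D=H_1L_1/W_1=(L_1^{-1}-H_1^{-1})^{-1},\qquad J=D/W_{N+1}.$$

With admissible weights we associate the following method, starting from $y_i^1=T_i(x_0)$ and $z^1=x_0$:

$$
\begin{aligned}
x_t&=\Big(H_t\sum_iy_i^t-L_tz^t\Big)\Big/W_t,\\
z^{t+1}&=(L_tz^t+\lambda_tx_t)/L_{t+1},\\
y_i^{t+1}&=\begin{cases}(w_i^ty_i^t+\lambda_tT_i(x_t))/w_i^{t+1},&i=i_t,\\ y_i^t,&i\ne i_t.\end{cases}
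\end{aligned}\tag{2.2}
$$

**LEMMA 2.1.** *In every dimension, the method (2.2) satisfies*

$$\|x_t-x^*\|^2\le a^2D/W_t,\qquad 1\le t\le N+1.$$

**PROOF.** For $P=(P_1,\dots,P_m)\in(R^n)^m$, write $\bar P=\sum_iP_i$ and

$$\Gamma_{i,x}(P)=c_i^{-2}\|P_i-T_i(x)\|^2-\|\bar P-x\|^2,\qquad
\Psi_t=\sum_iw_i^1\Gamma_{i,x_0}+\sum_{s=1}^{t-1}\lambda_s\Gamma_{i_s,x_s}.$$

At $P^*=(T_i(x^*))_i$ we have $\bar P^*=x^*$ and $\Psi_t(P^*)\le0$.

The vectors $y_i^t$ and $z^t$ are the weighted means of the values and points occurring in $\Psi_t$. Hence

$$\Psi_t(P)=\sum_i\frac{w_i^t}{c_i^2}\|P_i-y_i^t\|^2-L_t\|\bar P-z^t\|^2+\text{const}.$$

Subject to $\bar P=x$, the first sum has the minimum $H_t\|x-\sum_iy_i^t\|^2$. Completing the square, we obtain

$$\min_{\bar P=x}\Psi_t(P)=W_t\|x-x_t\|^2-d_t$$

for some number $d_t$, with $d_1=a^2D$. Furthermore,

$$\Psi_{t+1}(P)\ge(W_t-\lambda_t)\|\bar P-x_t\|^2-d_t\ge-d_t.$$

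Since $\min\Psi_{t+1}=-d_{t+1}$, this gives $d_{t+1}\le d_t$. Therefore $W_t\|x^*-x_t\|^2\le d_t\le a^2D$. □

The next lemma reduces lower bounds to the choice of certain real numbers. It does not require a prescribed order.

**LEMMA 2.2.** *Consider a method with at most $N_0$ evaluations, and let $n\ge2N_0+3$. Suppose that a rule assigns real numbers $p_{i,t}$ as follows: the $p_{i,0}$ are fixed in advance, the $p_{i,t}$ depend only on $i_1,\dots,i_t$ for $1\le t\le N$, and the $p_{i,N+1}$ depend on the completed order. Put*

$$v_0=a+\sum_ip_{i,0},\qquad v_t=\sum_ip_{i,t}\quad(t\ge1).$$

*Suppose that, for every order the method can produce,*

$$\sum_{s=0}^tp_{i,s}^2=c_i^2\sum_{s=0}^{t-1}v_s^2\qquad\text{whenever } i=i_t,\tag{2.3}$$

$$\sum_{s=0}^{N+1}p_{i,s}^2=c_i^2\sum_{s=0}^{N+1}v_s^2\qquad\text{for all } i.\tag{2.4}$$

*Then there is an equation (2.1) with affine terms on which the error is at least $|v_{N+1}|$, where $v_{N+1}$ belongs to the order produced on that equation.*

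**PROOF.** We may take $x_0=0$. Choose a unit vector $\xi_0$, and report $T_m(0)=a\xi_0$ and $T_i(0)=0$ for $i<m$. Whenever the method names a point $x_t$, for evaluation or as its output, choose a unit vector $\xi_t$ orthogonal to

$$\xi_0,\dots,\xi_{t-1},\ x_1,\dots,x_t.$$

The bound on $n$ makes this possible. We first describe the final equation, and then check that its values can be reported when they are requested.

Fix $i$, and let $t_1<\dots<t_r$ be the steps at which $T_i$ is evaluated. Cut the sum $X=\sum_{s=0}^{N+1}v_s\xi_s$ just before each index $t_l$, obtaining pieces $X_0,\dots,X_r$. Cut the sum $\sum_{s=0}^{N+1}p_{i,s}\xi_s$ just after each $t_l$, obtaining $Y_0,\dots,Y_r$. Each of these two families is orthogonal, and (2.3) and (2.4) give $\|Y_l\|=c_i\|X_l\|$. Thus

$$T_i(x)=T_i(0)+\sum_{l:\,X_l\ne0}\frac{\langle X_l,x\rangle}{\|X_l\|^2}\,Y_l$$

is Lipschitz continuous with constant $c_i$.

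At step $t_l$, the pieces $X_0,\dots,X_{l-1}$ and $Y_0,\dots,Y_{l-1}$ are already determined. The pieces $X_l,\dots,X_r$ will be orthogonal to $x_{t_l}$ whatever happens later. So $T_i(x_{t_l})$ can be reported at that step.

Finally,

$$\sum_iT_i(X)=a\xi_0+\sum_{i,s}p_{i,s}\xi_s=X,$$

so that $x^*=X$. Since $x_{N+1}\perp\xi_{N+1}$, the error is at least $|v_{N+1}|$. □

**THEOREM 2.1.** *Prescribe an order $(i_1,\dots,i_N)$. Then $J$ attains a minimum $J^*$ over the admissible weights. If $n\ge2N+3$, the least worst-case error of all methods with this order equals $a\sqrt{J^*}$. It is attained by (2.2), and it is unchanged if all terms are required to be affine.*

**PROOF.** Write $\lambda_t=\theta_tW_t$ with $\theta_t\in[0,1]$. Then $J$ is a smooth function of $(w^1,\theta)$, invariant under scaling of $w^1$.

Normalize $L_1=1$. Then $H_1>1$, so $w_i^1\ge c_i^2$. The Cauchy–Schwarz inequality gives $H\le L/c^2$. Together with $L_{t+1}\le H_t$, this yields $J\ge c^{2N+2}/W_1$. The normalized sublevel sets of $J$ are therefore compact, and a minimizer exists. Lemma 2.1 gives the upper bound.

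For the lower bound, fix a minimizer and put

$$u_i^t=\frac{\partial W}{\partial w_i}(w^t)=\Big(\frac{c_iH_t}{w_i^t}\Big)^2-1.$$

Let $G^t$ be the gradient of $\log W_{N+1}$ as a function of $w^t$, with $\theta_t,\dots,\theta_N$ held fixed. By the chain rule,

$$G^t=\sum_{s=t}^{N+1}\mu_su^s,\qquad \mu_{N+1}=1/W_{N+1},\qquad \mu_s=\theta_sG_{i_s}^{s+1}\quad(s\le N).\tag{2.5}$$

The derivative of $\log W_{N+1}$ with respect to $\theta_t$ is $W_tG_{i_t}^{t+1}$. By optimality, $\theta_t=1$ if this number is positive, and $\theta_t=0$ if it is negative. Hence

$$\mu_t=\max\{G_{i_t}^{t+1},0\},\qquad t\le N.$$

Optimality in $w^1$, which ranges over an open set, gives

$$G_i^1=\frac{\partial\log D}{\partial w_i^1}=D\Big(\frac1{L_1^2}-\frac{c_i^2}{(w_i^1)^2}\Big).\tag{2.6}$$

We claim that all $G_i^t$ are nonnegative. Otherwise, take an index $i$ for which this fails and the largest $t$ with $G_i^t<0$. By (2.5), also $u_i^t<0$.

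If $t>1$, then $w_i^{t-1}=w_i^t$, because either $i_{t-1}\ne i$, or $i_{t-1}=i$ and $\theta_{t-1}=0$. Since $H_{t-1}\le H_t$, we obtain $u_i^{t-1}<0$, and then $G_i^{t-1}<0$. Repeating this argument, we reach $u_i^1<0$ and $G_i^1<0$. By (2.6), these inequalities say that

$$c_iH_1<w_i^1<c_iL_1,$$

which contradicts $W_1>0$. This proves the claim, and so

$$\mu_t=G_{i_t}^{t+1},\qquad 1\le t\le N.\tag{2.7}$$

Now define

$$v_0=\frac{aD}{L_1},\quad p_{i,0}=\frac{aDc_i^2}{w_i^1},\qquad
v_t=a\sqrt{D\mu_t},\quad p_{i,t}=\frac{c_i^2H_t}{w_i^t}\,v_t\quad(t\ge1).$$

Then $v_0=a+\sum_ip_{i,0}$ and $v_t=\sum_ip_{i,t}$. Moreover,

$$c_i^{-2}p_{i,0}^2-v_0^2=-a^2DG_i^1,\qquad c_i^{-2}p_{i,t}^2-v_t^2=a^2D\mu_tu_i^t\quad(t\ge1).$$

Adding these identities and using (2.5) gives (2.4). For $i=i_t$, adding only those with index greater than $t$ and using (2.7) gives

$$\sum_{s>t}p_{i,s}^2=c_i^2\sum_{s\ge t}v_s^2.$$

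Subtracting this from (2.4) gives (2.3). Since $v_{N+1}=a\sqrt{J^*}$, Lemma 2.2 completes the proof. □

For $m=1$ we have $w^{t+1}\le w^t/c^2$, with equality when $\lambda_t=W_t$. The least worst-case error is therefore

$$ac^{N+1}/(1-c^2),\qquad n\ge2N+3.\tag{2.8}$$

This is a form of the known optimality of the factor $c$ for a single contraction.

**COROLLARY 2.1.** *Assume (1.3) with $b+e<1$, and let $n\ge2k+3$. Among methods that evaluate $f$ and $g$ together at $k$ points, the least worst-case error is*

$$a(b+e)^{k+1}/(1-(b+e)^2).$$

*In particular, this is a lower bound for the worst-case error of the iterate $x_{k+1}$ of (1.1).*

**PROOF.** For the upper bound, apply (2.8) to $T_1+T_2$. For the lower bound, take $T_1=bT/(b+e)$ and $T_2=eT/(b+e)$, where $T$ is any contraction with constant $b+e$. A joint evaluation then gives only one value of $T$. □

We shall now make the weights explicit for two terms. Since $b+e<1$, the numbers $\alpha,\beta$ in (1.4) are well defined. They satisfy

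$$b\cosh\alpha+e\cosh\beta=1,\qquad b\sinh\alpha=e\sinh\beta.$$

It follows that $b^2+e^2+2be\cosh(\alpha+\beta)=1$ and that, for all real $\tau$,

$$b\cosh(\tau\pm\alpha)+e\cosh(\tau\mp\beta)=\cosh\tau.\tag{2.9}$$

Put $\gamma=(\alpha+\beta)/2$, $\delta=(\beta-\alpha)/2$ and

$$\ell(\sigma)=\log\frac{\cosh(\sigma+\gamma)}{\cosh(\sigma-\gamma)},\qquad
\psi(\sigma)=\frac{\cosh(\sigma+\gamma)\cosh(\sigma+\delta)}{\sinh\alpha\sinh\beta}.$$

The function $\ell$ is an odd increasing bijection of $R$ onto $(-2\gamma,2\gamma)$. Taking $\tau=\alpha/2$ and the lower signs in (2.9), we find

$$\exp(-\ell(\beta/2))=\frac{\cosh(\alpha/2)}{\cosh(\beta+\alpha/2)}=\rho.\tag{2.10}$$

By symmetry, $\exp(-\ell(\alpha/2))=b/(1-e)$.

**LEMMA 2.3.** *Let $m=2$, $c_1=b$ and $c_2=e$. Up to a common positive factor, admissible weights correspond exactly to real sequences $\sigma_1,\dots,\sigma_{N+1}$ such that*

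$$0\le\sigma_{t+1}-\sigma_t\le\alpha\quad\text{if } i_t=1,\qquad 0\le\sigma_t-\sigma_{t+1}\le\beta\quad\text{if } i_t=2.$$

*The correspondence is $w_1^t/w_2^t=(b/e)\exp\ell(\sigma_t)$, and*

$$J=\psi(\sigma_1)\psi(-\sigma_{N+1})\exp(-\Delta),\qquad \Delta=\sum_{t:\,i_t=2}\big(\ell(\sigma_t)-\ell(\sigma_{t+1})\big).\tag{2.11}$$

**PROOF.** With $\omega=ew_1/(bw_2)$ we have $L/H=b^2+e^2+be(\omega+\omega^{-1})$. Thus $W>0$ is equivalent to $|\log\omega|<2\gamma$. The vectors with $W>0$ therefore have a unique representation

$$w_1=\zeta b\cosh(\sigma+\gamma),\qquad w_2=\zeta e\cosh(\sigma-\gamma),\qquad \zeta>0,\ \sigma\in R.$$

From (2.9) we obtain

$$L=\zeta\cosh(\sigma+\delta),\qquad H=\zeta\,\frac{\cosh(\sigma+\gamma)\cosh(\sigma-\gamma)}{\cosh(\sigma-\delta)},\qquad W=\zeta\,\frac{\sinh\alpha\sinh\beta}{\cosh(\sigma-\delta)}.$$

The largest admissible increase replaces $w_1$ by $H-w_2$. By (2.9) with $\tau=\sigma+\gamma$,

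$$\frac{H-w_2}{w_2}=\frac{\cosh(\sigma+\gamma)-e\cosh(\sigma-\delta)}{e\cosh(\sigma-\delta)}=\frac be\exp\ell(\sigma+\alpha).$$

So the admissible increases of $w_1$ move $\sigma$ through the interval $[\sigma,\sigma+\alpha]$. By symmetry, those of $w_2$ move it through $[\sigma-\beta,\sigma]$.

Finally, $HL/W=w_2\psi(\sigma)/e$ and $1/W=e\psi(-\sigma)/w_2$. Since $w_2^{N+1}/w_2^1=\exp\Delta$, formula (2.11) follows. □

In the next theorem the order may depend on the values received.

**THEOREM 2.2.** *Assume (1.3) with $a,b,e>0$ and $b+e<1$. Let $k\ge0$, and define $\nu$ and $E_k$ by (1.4) and (1.5).*

(i) *In every dimension, a method of the form (2.2) with $k$ evaluations of $g$ and $(k+1)\nu$ evaluations of $f$ has error at most $E_k$.*

(ii) *If $n\ge2k+3$, every method with at most $k$ evaluations of $g$ has worst-case error at least $E_k$, however often it evaluates $f$.*

(iii) *If $n\ge4(k+1)\nu$, every method with at most $k$ evaluations of $g$ and fewer than $(k+1)\nu$ evaluations of $f$ has worst-case error greater than $E_k$.*

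*Both lower bounds hold already for affine $f$ and $g$.*

**PROOF.** (i) Use $k+1$ blocks of $\nu$ evaluations of $f$, separated by single evaluations of $g$. Start at $\sigma_1=-\beta/2$. Add $\beta/\nu\le\alpha$ at each evaluation of $f$, and subtract $\beta$ at each evaluation of $g$. Then $\sigma_{N+1}=\beta/2$, and (2.10) and (2.11) give $\sqrt J=\psi(-\beta/2)\rho^k$. Here

$$\psi(-\beta/2)=\frac{e\cosh^2(\alpha/2)}{b\sinh^2\alpha}=\frac e{2b(\cosh\alpha-1)}=\frac e{(1-b)^2-e^2}.$$

Lemma 2.1 now gives (i).

(ii) Take $x_0=0$, $T_1(x)=bx$ and $T_2=(1-b)T$, where $T$ is a contraction with constant $\rho$ and $\|T(0)\|=a/(1-b)$. The solution is the fixed point of $T$, and evaluations of $T_1$ give no information. By (2.8), the worst-case error is at least

$$\frac{a\rho^{k+1}}{(1-b)(1-\rho^2)}=E_k.$$

(iii) Put $r=\nu-1$, so that $r\alpha<\beta$. By adding unused evaluations, we may assume that $g$ is evaluated exactly $k$ times. These evaluations divide those of $f$ into blocks $0,\dots,k$, and some block contains at most $r$ evaluations.

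Whenever a block is about to end with fewer than $r$ evaluations, fill it up to $r$ with unused ones. Call a block *short* if it now has exactly $r$ evaluations. Every run has a short block, and it has at most $2(k+1)\nu-2$ evaluations in all. The dimension condition of Lemma 2.2 is therefore satisfied.

We construct a rule for that lemma. At a given step, write $p,q,v$ for $p_{1,t},p_{2,t},v_t$, and put

$$U=\sum_{s<t}(v_s^2-p_{1,s}^2/b^2),\qquad V=\sum_{s<t}(v_s^2-p_{2,s}^2/e^2).$$

Condition (2.3) requires $p^2=b^2U$ at an evaluation of $f$, and $q^2=e^2V$ at an evaluation of $g$. Condition (2.4) requires both sums to vanish after the last step. Let

$$h_s=\frac{\cosh((r+\frac12-s)\alpha)}{\cosh((r+\frac12)\alpha)}.$$

For small parameters $\varepsilon_0,\dots,\varepsilon_k\ge0$, the rule is as follows.

* (a) At step $0$, take $q=a\rho^2/(1-\rho^2)$, $p=b\sqrt{v^2-\varepsilon_0}$ and $v=a+p+q$. Afterwards $U=\varepsilon_0$.
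* (b) At the $l$-th evaluation of $g$, take $q=e\sqrt V$, $p=b\sqrt{v^2+U-\varepsilon_l}$ and $v=p+q$. Afterwards $(U,V)=(\varepsilon_l,v^2)$.
* (c) At the $s$-th evaluation of $f$ in block $l$, take $v=\sqrt{\varepsilon_l}\,h_s$ if $s\le r$, and $v=0$ otherwise. Take $p=b\sqrt U$ and $q=v-p$. Afterwards $U=v^2$.
* (d) When the method stops, take $p=b\sqrt{v^2+U}$, $q=e\sqrt{v^2+V}$ and $v=p+q$.

These choices satisfy (2.3) and (2.4), provided that the equations for $v$ in (a), (b) and (d) can be solved.

For $\varepsilon=0$ they have positive solutions. Step (a) gives

$$v_0=\frac a{(1-b)(1-\rho^2)},\qquad V=(1-\rho^2)v_0^2.$$

Each step (b) multiplies $V$ by $\rho^2$, the steps (c) change nothing, and (d) gives $v_{N+1}=\rho^{k+1}v_0=E_k$.

At these solutions, the derivative of $v-p-q$ with respect to $v$ is $1-b$ in (a) and (b), and $1-b-e\rho>0$ in (d). Also, the steps (c) of block $l$ change $(U,V)$ by a constant vector times $\varepsilon_l$. By the implicit function theorem, for each order the rule is defined for small $\varepsilon$, and $v_{N+1}^2$ is a smooth function of $\varepsilon$. Differentiation at $\varepsilon=0$ gives

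$$
\begin{aligned}
dV_{\rm new}&=-\frac b{1-b}\,d\varepsilon_0&&\text{in (a)},\\
dV_{\rm new}&=\rho^2dV+\frac b{1-b}(dU-d\varepsilon_l)&&\text{in (b)},\\
(1-\rho^2)\,d(v^2)&=\rho^2dV+\frac b{1-b}\,dU&&\text{in (d)}.
\end{aligned}
$$

Suppose that block $l$ is short. It ends with $U=\varepsilon_lh_r^2$, and its $s$-th step adds $\varepsilon_l\big(h_s^2-(h_s-bh_{s-1})^2/e^2\big)$ to $V$. Hence $\partial v_{N+1}^2/\partial\varepsilon_l$ at $0$ is a positive multiple of

$$Q=-\frac b{1-b}+\sum_{s=1}^r\Big(h_s^2-\frac{(h_s-bh_{s-1})^2}{e^2}\Big)+\frac{b(1-b)}{e^2}h_r^2.$$

Using $h_0=1$ and $(1-b)^2-e^2=2b(\cosh\alpha-1)$, we can rewrite this as

$$\frac{e^2}bQ=1-b-e\rho-\sum_{s=1}^r\big((h_s-h_{s-1})^2+2(\cosh\alpha-1)h_s^2\big).$$

Since $h_{s+1}+h_{s-1}=2h_s\cosh\alpha$, the summand equals

$$h_s(h_{s+1}-h_s)-h_{s-1}(h_s-h_{s-1}).$$

As $h_{r+1}=h_r$, the sum is $1-h_1$. Therefore $e^2Q/b=h_1-b-e\rho$.

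The function $\cosh(\tau-\alpha/2)/\cosh(\tau+\alpha/2)$ is strictly decreasing in $\tau$. Its value at $r\alpha$ is $h_1$. By (2.9) and (2.10), its value at $\beta$ is $b+e\rho$. Since $r\alpha<\beta$, we conclude that $Q>0$.

Finally, for small $\eta>0$, choose $\varepsilon_l=\eta^{k+1-l}$ if none of the blocks $0,\dots,l-1$ is short, and $\varepsilon_l=0$ otherwise. This number is known when the rule first needs it. If $l$ is the first short block, then the earlier parameters are $O(\eta\varepsilon_l)$ and the later ones vanish. Thus

$$v_{N+1}^2=E_k^2+\varepsilon_l\,(C+O(\eta))\qquad\text{with } C>0.$$

There are only finitely many orders, so one value of $\eta$ gives $v_{N+1}>E_k$ for all of them. Lemma 2.2 proves (iii). □

We can also determine the convergence factor when $f$ is evaluated less often.

**COROLLARY 2.2.** *Under the assumptions of Theorem 2.2, let $j\ge1$ be an integer, and put*

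$$s=\min\{j\alpha,\beta\},\qquad \rho_j=\frac{\cosh(\gamma-s/2)}{\cosh(\gamma+s/2)}.$$

*Consider methods with $jk$ evaluations of $f$ and $k$ evaluations of $g$ in any prescribed order. If $n\ge2(j+1)k+3$, their least worst-case error lies between $C_1a\rho_j^k$ and $C_2a\rho_j^k$, where $C_1,C_2>0$ do not depend on $k$ or $n$. The upper bound holds in every dimension. In particular,*

$$\rho_1=\max\Big\{\frac b{1-e},\frac e{1-b}\Big\}<b+e,$$

*and $\rho_j=\rho$ if and only if $j\ge\nu$. For $j=1$ and for $j\ge\nu$, the order need not be prescribed.*

**PROOF.** For the upper bound, move $\sigma$ from $-s/2$ to $s/2$ by $j$ evaluations of $f$, return by one evaluation of $g$, and repeat. Then (2.11) gives $J=\psi(-s/2)\psi(s/2)\rho_j^{2k}$.

For the lower bound, note that

$$\ell'(\sigma)=\frac{2\sinh2\gamma}{\cosh2\sigma+\cosh2\gamma}$$

decreases with $|\sigma|$. Hence $\ell$ varies by at most $\phi(\tau)=2\ell(\tau/2)$ on an interval of length $\tau$. On $[0,\infty)$ the function $\phi$ is increasing, concave and less than $4\gamma$. This gives $\Delta\le k\phi(\beta)$.

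The evaluations of $f$ form $k+1$ blocks, possibly empty, of average length at most $j$. By concavity, the total ascent of $\ell(\sigma_t)$ is at most $(k+1)\phi(j\alpha)$. The total descent $\Delta$ exceeds the total ascent by less than $4\gamma$. Combining the two estimates, we obtain

$$\Delta\le k\phi(s)+8\gamma.$$

Since $\psi\ge1/(\sinh\alpha\sinh\beta)$ and $\exp(-\phi(s)/2)=\rho_j$, Theorem 2.1 gives the lower bound.

The special values of $\rho_j$ follow from (2.10) and its symmetric counterpart. The last assertion follows from Theorem 2.2(ii), applied also with $T_1$ and $T_2$ interchanged. □

*Remark 1.* The upper bounds extend to the semilocal setting of Chen (1990, Theorem 2.2). There $b=\|B_0^{-1}f'(x_0)-I\|$, the maps $B_0^{-1}f'$ and $B_0^{-1}g$ have Lipschitz constants $K$ and $e$ on the closed ball of radius $R$ about $x_0$, and

$$a-(1-3b-e)R+2KR^2\le0.$$

On this ball, $T_1$ has Lipschitz constant $b+KR$, and $a+(b+KR+e)R\le R$. So $T_1+T_2$ is a contraction of the ball into itself. Composing both terms with the projection onto the ball gives (1.3) with the same solution and with $b+KR$ in place of $b$. Our bounds apply whenever this number and $e$ are positive.

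*Remark 2.* Some condition on the dimension is necessary in Theorem 2.2(iii), since $n$ evaluations determine an affine $f$. The lower bounds do not describe the limit $k\to\infty$ with $n$ fixed, and they do not cover randomized methods. For $1<j<\nu$, we do not know whether an order that depends on the values received can improve the factor $\rho_j$.

## 3. Numerical examples

The figures in this section are obtained from the formulas of Section 2.

*Example 1.* Let $b=e<1/2$. Then $\alpha=\beta$, $\nu=1$ and $\rho=b/(1-b)$. The method of Theorem 2.2(i) starts from $y_i=T_i(x_0)$ and $z=x_0$. For $i=1,2,1,2,\dots$ it performs, in this order,

$$x\leftarrow\frac{y_1+y_2-\rho z}{1-\rho},\qquad z\leftarrow y_1+y_2,\qquad y_i\leftarrow\rho^2y_i+(1-\rho^2)T_i(x).$$

Lemma 2.1 gives $\|x_t-x^*\|\le a\rho^{t/2}/(1-\rho)$. Two steps use as many evaluations as one step of (1.1), and no matrix is updated.

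*Example 2.* Let $b=4/15$ and $e=1/15$. Then $\cosh\alpha=2$ and $\cosh\beta=7$, so that $\beta=2\alpha$ and $\nu=2$. For the order $f,f,g$ with $\lambda_t=W_t$, the weights are

$$(4,11)\to(44,11)\to(484,11)\to(484,1331)=11^2\,(4,11).$$

Each such cycle divides the error bound by $11$. In high dimension, complete knowledge of $f$ would not improve this factor.

Table 1 compares the factors per evaluation of $g$. Its last row lies outside the range $3b+e<1$; there $\beta/\alpha\approx13.94$.

Table 1.

| $b$ | $e$ | Chen's bound $\frac{b+e}{1-2b}$ | Common points, $b+e$ | Equal counts, $\rho_1$ | $\nu$ | $\rho_\nu=\rho$ |
|---|---|---|---|---|---|---|
| 1/5 | 1/5 | 2/3 | 2/5 | 1/4 | 1 | 1/4 |
| 4/15 | 1/15 | 5/7 | 1/3 | 2/7 | 2 | 1/11 |
| 9/10 | 1/20 | not applicable | 19/20 | 18/19 | 14 | 1/2 |
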